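# A short complexity analysis of primal-dual interior-point methods for convex quadratic programming based on a twice parameterized hyperbolic kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration bound of Bouhenache, Chikouche, Touil and Fathi-Hafshejani for convex quadratic programming (CQP). As in their theorem, the algorithm starts at a strictly feasible point near the central path and uses the default step size, and the parameters $p,q\ge1$ of the kernel function (KF) are arbitrary. One tangent-line inequality shows that the default step stays in a region where Taylor's formula gives the required decrease. This replaces the usual chain of step-size lemmas and yields an explicit constant. We recover the bound $\mathbf O(\sqrt n\log n\log\frac n\varepsilon)$ for large-update methods with $p=q=\log n$, and $\mathbf O(\sqrt n\log\frac n\varepsilon)$ for small-update methods with bounded $p,q$. A separate argument gives the small-update bound $\mathbf O((p+q)\sqrt n\log\frac n\varepsilon)$ for all $p,q\ge1$.

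*Keywords*: Convex quadratic programming, kernel function, interior-point methods, generalized smoothness.
*AMS Subject Classification 2010*: 90C20, 90C25, 90C51.

## 1 Introduction

We consider the CQP problem

$$\min\Big\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\Big\}\tag{P}$$

together with its dual

$$\max\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty-Qx+s=c,\ s\ge0\Big\}.\tag{D}$$

Here $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has rank $m$. A triple $(x,y,s)$ is strictly feasible if it satisfies the equality constraints and $x,s>0$. We assume that such a triple is available.

Peng, Roos and Terlaky [7] used self-regular KFs to lower the iteration bound of large-update interior-point methods (IPMs) to $\mathbf O(\sqrt n\log n\log\frac n\varepsilon)$. Bai, El Ghami and Roos [2] then found a simpler scheme of analysis that covers many KFs. Amini and Peyghami [1] gave a related analysis, and Lesaja and Roos [5] extended the scheme to complementarity problems. Kernel-based IPMs for CQP were studied in [4, 11], and hyperbolic barrier terms in [9].

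Bouhenache et al. [3] introduced a hyperbolic KF with two parameters $p,q\ge1$. Their main result [3, Theorem 2] bounds the number of iterations with the default step size by

$$\mathbf O\left((p+q)\Big(2+\frac1q\log\big(\sqrt{\Psi_0}+1\big)\Big)^2\sqrt{\Psi_0}\ \frac{\log\frac n\varepsilon}{\theta}\right),\tag{1}$$

where $\theta$ is the barrier update parameter and $\Psi_0$ bounds the proximity function after an update.

Their proof follows the scheme of [2], which is the simplest earlier route to such bounds that we know. The core of that scheme is the decrease of the proximity function in one step, which [3] quotes from [2, Lemmas 4.3–4.5]. It is obtained in five stages:

1. The second derivative of a majorant is bounded in terms of the smallest coordinate of the scaled iterate.
2. This bound is integrated to give an implicit condition on the step size.
3. The worst case of the condition is solved in terms of an inverse function.
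4. The inverse function is differentiated to obtain the default step size.
5. A lemma on univariate convex functions turns the step size into a decrease.

Our purpose is to prove (1), for the same algorithm and step size, without these stages. The default step size is the reciprocal of a curvature $L$. A single tangent line shows that the Hessian of the proximity function is at most $L$ along the scaled primal and dual steps, so Taylor's formula applies directly (Lemma 3). We also do without the third derivative of the KF and the results that [3] imports from [8, 9]. The whole proof of (1) consists of Lemmas 1, 3 and 4 and a telescoping sum, and uses only elementary calculus.

The idea behind Lemma 3 comes from the analysis of gradient descent under generalized smoothness, due to Zhang et al. [12] and Li et al. [6]. In [6, Lemma 3.3 and Remark 3.4], the curvature is evaluated at twice the current gradient norm, and the descent inequality is proved on a corresponding ball. Our observation is that the default step of [2] has exactly this form, and that concavity of the derivative of the KF gives the localization in one line. From the classical analysis [2, 7] we keep exponential convexity, the comparison of the proximity function with its gradient, and the final counting argument. All three are proved below.

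Section 2 describes the algorithm, and Section 3 treats the KF. Section 4 analyzes one step. Section 5 proves (1) and the bounds for large- and small-update methods, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $e$ for the all-one vector. Products, quotients and square roots of vectors are componentwise. In $\mathbf O$-bounds we assume $\varepsilon\le n/2$. The implied constants do not depend on $p,q$ unless these are assumed bounded.

## 2 Preliminaries

The central path consists of the strictly feasible triples with $xs=\mu e$ for some $\mu>0$. Let $\psi$ be the KF defined in (5) below. For a strictly feasible triple and $\mu>0$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \sigma=\|\nabla\Psi(v)\|.$$

The search direction solves

$$A\Delta x=0,\qquad A^T\Delta y-Q\Delta x+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{2}$$

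Set $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Then $\mu\,d_x^Td_s=\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0$, so

$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x\|^2+\|d_s\|^2\le\sigma^2.\tag{3}$$

With zero right-hand side, the same computation gives $\Delta x=\Delta s=0$, and then $\Delta y=0$ by the rank condition. Thus the square system (2) has exactly one solution.

A step of size $\alpha$ preserves the equality constraints and leads to $x_+=\frac xv(v+\alpha d_x)$ and $s_+=\frac sv(v+\alpha d_s)$. When these vectors are positive, the new scaled vector is

$$v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}.\tag{4}$$

**Algorithm 1** The primal-dual algorithm of [3].

> **Input:** $\tau\ge1$, $0<\varepsilon<n$, $0<\theta<1$, $\mu=1$, and a strictly feasible $(x,y,s)$ with $\Psi(v)\le\tau$.
>
> **while** $n\mu\ge\varepsilon$ **do** (outer iteration)
> - $\mu:=(1-\theta)\mu$ and $v:=\sqrt{xs/\mu}$;
> - **while** $\Psi(v)>\tau$ **do** (inner iteration)
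>   - solve (2) and take the default step size $\alpha$ of (10);
>   - $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$ and $v:=\sqrt{xs/\mu}$.

In a *large-update* method, $\theta\in(0,1)$ is a constant and $\tau=\mathbf O(n)$. In a *small-update* method, $\theta=\Theta(1/\sqrt n)$ is bounded away from $1$ and $\tau=\mathbf O(1)$.

## 3 The twice parameterized KF and its properties

Fix $p,q\ge1$. Put $\kappa=p+q$ and $\gamma=1/(\coth^21-1)=\sinh^21=1.38\ldots$ The KF of [3] is defined for $t>0$ by

$$\psi(t)=\frac{t^2-1}2-\int_1^tg(r)\,dr,\qquad g(t)=\Big(\frac{\coth t}{\coth1}\Big)^p\exp\big(q\gamma(\coth t-\coth1)\big).\tag{5}$$

We express its derivatives through $\lambda=-g'/g$:

$$\psi'(t)=t-g(t),\qquad\psi''(t)=1+\lambda(t)g(t),\qquad\lambda(t)=\frac p{\sinh t\cosh t}+\frac{q\gamma}{\sinh^2t}.\tag{6}$$

In particular, $\psi(1)=\psi'(1)=0$, $\psi'(t)\to-\infty$ as $t\to0^+$, and

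$$\frac\gamma{\sinh^2t}\le\lambda(t)\le\frac{\gamma\kappa}{\sinh^2t}=\gamma\kappa(\coth^2t-1).\tag{7}$$

**Lemma 1.** *On $(0,\infty)$ the following hold.*

1. *$\psi''$ is decreasing and $\psi''\ge1$.*
2. *$(t-1)^2\le2\psi(t)\le\psi'(t)^2$. In particular, $0\le2\Psi(v)\le\sigma^2$.*
3. *$\psi(\sqrt{t_1t_2})\le\frac12\big(\psi(t_1)+\psi(t_2)\big)$.*

*Proof.* Both $\lambda$ and $g$ are positive and decreasing, which gives item 1.

Since $\psi''\ge1$, Taylor's formula at $1$ gives the first inequality of item 2. Taylor's formula at $t$ gives the second:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

Item 3 follows if $\psi\circ\exp$ is convex, that is, if $t\psi'(t)$ is increasing. On $[1,\infty)$ both factors are nonnegative and increasing. On $(0,1]$ we have $\sinh t\le t\sinh1$ by convexity, so (7) gives $t\lambda(t)\ge1/t\ge1$. Hence $(t\psi')'=2t+(t\lambda-1)g>0$ there. $\square$

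### 3.1 The growth of the proximity function

An update of $\mu$ multiplies the scaled vector by $\beta=(1-\theta)^{-1/2}$. The estimate below is needed only to specialize (1) to large and small updates.

By Taylor's formula,

$$\psi(t)=h(t)(t-1)^2,\qquad h(t)=\int_0^1(1-r)\,\psi''\big(1+r(t-1)\big)\,dr.\tag{8}$$

The function $h$ is positive and decreasing by Lemma 1, and $h(1)=\frac12(1+\lambda(1))\le\kappa$ by (7).

**Lemma 2.** *If $u>0$ and $\Psi(u)\le\tau$, then $\Psi(\beta u)\le(1+\beta)^2\tau+n\psi(\beta^2)$.*

*Proof.* For $t\ge\beta$ we have $0<\beta t-1\le(1+\beta)(t-1)$, so (8) gives

$$\psi(\beta t)\le(1+\beta)^2\psi(t)\qquad(t\ge\beta).\tag{9}$$

For $t<\beta$ we have $t<\beta t<\beta^2$, so $\psi(\beta t)\le\max\{\psi(t),\psi(\beta^2)\}$ by convexity. Summing over the coordinates of $u$ proves the claim. $\square$

## 4 Estimates for the default step size

Suppose $\sigma>0$. On $(0,1]$ the function $\psi'$ increases from $-\infty$ to $0$. We may therefore define $a\in(0,1)$, $L$ and $\alpha$ by

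$$\psi'(a)=-2\sigma,\qquad L=\psi''(a),\qquad\alpha=\frac1L.\tag{10}$$

This is the step size $\tilde\alpha=1/\psi''(\rho(2\delta))$ of [3, (20)], where $\delta=\sigma/2$ and $\rho(2\delta)=a$.

**Lemma 3.** *The step (10) preserves strict feasibility, and*

$$\Psi(v_+)\le\Psi(v)-\frac{\sigma^2}{4L}.$$

*Proof.* By Lemma 1, $\psi'$ is concave, so it lies below its tangent at $a$. For every $i$,

$$-\sigma\le\psi'(v_i)\le-2\sigma+L(v_i-a),\qquad\text{and hence}\qquad v_i-\alpha\sigma\ge a.\tag{11}$$

Let $d$ be $d_x$ or $d_s$. Since $\|d\|\le\sigma$, the segment from $v$ to $v+\alpha d$ lies in $[a,\infty)^n$. This proves strict feasibility. As $\psi''\le L$ on $[a,\infty)$, Taylor's formula gives

$$\Psi(v+\alpha d)\le\Psi(v)+\frac{\nabla\Psi(v)^Td}L+\frac{\|d\|^2}{2L}.$$

Average over the two choices of $d$. By (4), item 3 of Lemma 1 and (3),

$$\Psi(v_+)\le\frac{\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)}2\le\Psi(v)-\frac{\sigma^2}{2L}+\frac{\sigma^2}{4L}.\qquad\square$$

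To bound $L$, put $\ell(z)=2+\frac1q\log(1+z)$ for $z\ge0$.

**Lemma 4.** *If $\Psi(v)\ge1$, then $L\le4\kappa\sigma\coth^2a$ and $\coth a\le\ell(\sigma)$.*

*Proof.* By (6) and (10), $1\le g(a)=a+2\sigma\le1+2\sigma$. Lemma 1 gives $\sigma\ge\sqrt2$, so $\gamma g(a)\le4\sigma$. Therefore, by (7),

$$L\le1+\gamma\kappa g(a)(\coth^2a-1)\le\gamma\kappa g(a)\coth^2a\le4\kappa\sigma\coth^2a.$$

Next, (5) gives

$$q\gamma(\coth a-\coth1)\le\log g(a)\le\log2+\log(1+\sigma).$$

The second claim follows because $q,\gamma\ge1$ and $\coth1+(\log2)/\gamma<1.32+0.51<2$. $\square$

## 5 Iteration complexity

We now prove (1) with an explicit constant.

**Theorem 1.** *Let $p,q\ge1$, and let $\Psi_0$ be any upper bound for the values of $\Psi$ immediately after the updates of $\mu$. Then Algorithm 1 stops at a strictly feasible point with $n\mu<\varepsilon$ and $\Psi(v)\le\tau$. The total number of inner iterations is at most*

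$$32(p+q)\Big(2+\frac1q\log\big(\sqrt{\Psi_0}+1\big)\Big)^2\sqrt{\Psi_0}\ \Big\lceil\frac1\theta\log\frac n\varepsilon\Big\rceil.$$

*Proof.* Consider an inner iteration, and write $\Psi=\Psi(v)$ and $\Psi_+=\Psi(v_+)$. By Lemmas 1 and 3, $\sigma\ge\sqrt\Psi$ and $1\le\Psi\le\Psi_0$. The function $z/\ell(z)^2$ is increasing, because $2z\ell'(z)<2\le\ell(z)$. Lemmas 3 and 4 therefore give

$$\Psi-\Psi_+\ge\frac\sigma{16\kappa\,\ell(\sigma)^2}\ge\frac{\sqrt\Psi}{16\kappa\,\ell(\sqrt\Psi)^2}\ge\frac{\sqrt\Psi}{16\kappa\,\ell(\sqrt{\Psi_0})^2}.$$

Dividing by $\sqrt\Psi+\sqrt{\Psi_+}\le2\sqrt\Psi$, we obtain

$$\sqrt\Psi-\sqrt{\Psi_+}\ge\frac1{32\kappa\,\ell(\sqrt{\Psi_0})^2}.$$

Thus each outer iteration contains at most $32\kappa\,\ell(\sqrt{\Psi_0})^2\sqrt{\Psi_0}$ inner iterations. After $N\ge1$ outer iterations, $n\mu=n(1-\theta)^N<n\exp(-\theta N)$. Hence there are at most $\lceil\frac1\theta\log\frac n\varepsilon\rceil$ outer iterations. $\square$

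**Corollary 1.** *For large updates and $p,q\ge1$, Algorithm 1 takes*

$$\mathbf O\Big((p+q)\big(2+\tfrac1q\log n\big)^2\sqrt n\log\frac n\varepsilon\Big)$$

*inner iterations. For $p=q=\log n$ and $n\ge3$, this is $\mathbf O(\sqrt n\log n\log\frac n\varepsilon)$. For small updates and $p,q=\mathbf O(1)$, it takes $\mathbf O(\sqrt n\log\frac n\varepsilon)$ inner iterations.*

*Proof.* By Lemma 2, we can take $\Psi_0=(1+\beta)^2\tau+n\psi(\beta^2)$ in Theorem 1. For large updates, (5) gives $\psi(\beta^2)\le\beta^4/2$, so $\Psi_0=\mathbf O(n)$. For small updates, (8) gives $\psi(\beta^2)\le\kappa\theta^2/(1-\theta)^2$, so $\Psi_0=\mathbf O(\kappa)=\mathbf O(1)$. $\square$

**Remark 1.** The stopping rule is that of [3]. By item 2 of Lemma 1, the final point satisfies $\|v-e\|^2\le2\tau$. Its duality gap is therefore $x^Ts=\mu\|v\|^2<(1+\sqrt{2\tau/n})^2\varepsilon$, which is $\mathbf O(\varepsilon)$ for both kinds of update. See [10] for a general study of this point.

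### 5.1 Small updates with unbounded parameters

The main theorem of [3] and the two bounds in its abstract are now proved. In [3, Remark 2], a small-update bound linear in $p+q$ is also stated. It is deduced from $\Psi_0=\mathbf O(1)$, but the estimate quoted there contains the term $\theta n$, which has order $\sqrt n$. For completeness, we prove this bound by an additional argument.

**Proposition 1.** *For small updates and all $p,q\ge1$, Algorithm 1 takes $\mathbf O((p+q)\sqrt n\log\frac n\varepsilon)$ inner iterations.*

*Proof.* It suffices to show that one outer iteration contains $\mathbf O(\kappa)$ inner iterations. Let $u$ be the scaled vector before the update. Put $T=(1+\beta)^2\tau=\mathbf O(1)$ and $H=h(\beta^2)\le\kappa$.

*The decrease.* Let $r=\coth a/\coth1\ge1$. By (5), the inequality $\exp(r-1)\ge r$ and Bernoulli's inequality,

$$1+2\sigma\ge g(a)\ge r^\kappa\ge1+\tfrac\kappa2(r^2-1).$$

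Since $\coth^21<2$, this gives $\kappa\coth^2a\le2(\kappa+4\sigma)$. By Lemmas 3 and 4,

$$\Psi-\Psi_+\ge\frac\sigma{32(\kappa+4\sigma)},\tag{12}$$

and the right-hand side increases with $\sigma$.

*The gradient.* By (3), (4) and the arithmetic-geometric mean inequality,

$$(v_+)_i\le v_i-\frac{\psi'(v_i)}{2L}\le\max\{v_i,1\}.$$

The last inequality is clear for $v_i\ge1$. For $v_i<1$ it holds because $v_i\ge a$ by (11), so that $-\psi'(v_i)\le L(1-v_i)$. Thus $v_i\le\max\{\beta u_i,1\}$ throughout the outer iteration.

If $v_i>\beta^2$, it follows that $u_i>\beta$, and (9) gives $\psi(v_i)\le\psi(\beta u_i)\le(1+\beta)^2\psi(u_i)$. If $v_i\le\beta^2$, we combine (8) with the convexity inequality $\psi(v_i)\le\psi'(v_i)(v_i-1)$ to get $\psi'(v_i)^2\ge h(v_i)\psi(v_i)\ge H\psi(v_i)$. Summation gives $\Psi\le T+\sigma^2/H$, that is,

$$\sigma\ge z:=\sqrt{H\max\{\Psi-T,0\}}.$$

*The count.* By Lemma 2 and (8), the initial value of $z$ satisfies $z_0\le H\sqrt n(\beta^2-1)=\mathbf O(H)$. If a step ends with $z_+>0$, then (12) yields

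$$z-z_+\ge\frac{H(\Psi-\Psi_+)}{2z}\ge\frac H{64(\kappa+4z_0)}.$$

Hence $\Psi\le T$ after at most $1+64(\kappa+4z_0)z_0/H=\mathbf O(\kappa)$ steps. Every later step has $\sigma\ge1$, so by (12) there are at most $32(\kappa+4)T=\mathbf O(\kappa)$ of them. $\square$

## 6 Concluding remarks

The iteration bound of [3] follows from the tangent inequality (11), Taylor's formula and one curvature estimate. Lemma 3 does not depend on the formula for $\psi$. It holds for every exponentially convex KF whose second derivative is positive and decreasing and whose first derivative tends to $-\infty$ at $0$. It can therefore replace the step-size lemmas for other KFs with these properties. Since the algorithm is unchanged, we report no new numerical tests.
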